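\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sm}{\mathbb{S}}
\newcommand{\snr}{\mathrm{SNR}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{A Short Proof of Benign Overfitting in Token Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sakamoto and Sato showed that a softmax attention layer trained by gradient descent ignores flipped labels when the signal-to-noise ratio is high, fits them when it is low, and generalizes in both cases.
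We give a short, self-contained proof of their theorem.
The logits of each training example follow softmax gradient ascent on that example alone, up to an error controlled by the length of the training path.
Conversely, softmax ascent with arbitrary bounded errors has a path of logarithmic length and finds the best token.
A single induction joins these two facts.
The proof allows any label noise rate and bounds the test error at every step up to the stated time.
The original proof relies on a lower bound on the strength of the weak tokens that is absent from the statement of the theorem.
We show that this bound is necessary up to logarithmic factors, and that without it benign overfitting still occurs at a later time.
\end{abstract}

\section{Introduction}
An attention layer with a fixed linear head can fit a wrong label only by moving its attention to a token that supports this label.
\citet{ss25} asked whether gradient descent can do so without harming predictions on new inputs.
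Their main result, Theorem~4.1 of their paper, answers this in terms of the signal-to-noise ratio (SNR) and the sample size $n$.
If $\snr^2\gg1/n$, the trained model fits exactly the clean examples.
If $\snr^2\ll1/n$, it fits all examples.
The test error is small in both cases.

Their proof follows the competition between clean and noisy examples step by step.
To determine the direction in which the class signals are learned, it compares the softmax probabilities of all pairs of examples at all times.
This takes three inductions with seven propositions each, and most of an 84-page paper.
Two questions arise:
(Q1) \emph{Does the theorem depend on the outcome of this competition?}
(Q2) \emph{Can the examples be analyzed one at a time?}

\paragraph{Contribution.}
The answers are no and yes, and they lead to a proof of a few pages.
The relevant token has a much larger score than the other tokens, so an input receives its true label unless that token gets very little attention.
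For generalization it is therefore enough to bound the \emph{size} of the logits.
For fitting, we regard the influence of all other examples as an adversarial perturbation, and prove one lemma that covers clean and noisy examples alike.
Table~\ref{tab:compare} compares the two proofs.
The only outside results we use are three standard Gaussian tail bounds.

\begin{table}[t]
\centering\small
\caption{The two proofs of the main theorem.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
& \citet{ss25} & This paper\\
\midrule
High SNR & induction on seven propositions & direct estimate\\
Low SNR & two stages, seven propositions each & induction on one inequality\\
Test data & a further induction in each case & the same inequality\\
Softmax ratios across examples & bounded at every step & not needed\\
Label noise rate & small & arbitrary\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
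\paragraph{Token Selection and Benign Overfitting.}
The attention model goes back to \citet{tarzanagh23} and \citet{oymak23}.
The setting and the theorem considered here are due to \citet{ss25}, and we know of no other proof of it.
\citet{magen25} obtain benign overfitting after two gradient steps, but they also train the head and assume $\snr^2=\Omega(1/n)$.
\citet{jiang24} treat a vision transformer without label noise.
Our reduction to single examples combines two familiar devices: expanding the weights in the training data, as in \citet{cao22}, and linearizing around the initialization \citep{jacot18,chizat19}.
We linearize only the product of the two trained parameters, and keep the softmax exact.

\paragraph{Softmax Gradient Dynamics.}
On one example, the dynamics are those of softmax policy gradient on a bandit whose arms are the tokens \citep{mei20a}.
That method is known to be slow near a suboptimal arm \citep{mei20b}, which is the effect behind our lower bound.
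Conservation of the sum of the logits $a_t$ is standard in this literature, and \citet[Lemma~3]{lattimore26} combines it with the variables $e^{-a_t}$ to bound the logits logarithmically.
\citet{varre26} use differences of these variables to show that attention scores keep their order.
We use the same variables.
In our setting the best token can fall far behind another one, so what we add is a path-length bound and a convergence time that hold under arbitrary bounded errors in the logits.

\section{Problem Setting}
We recall the setting of \citet{ss25}.

\subsection{Notations}
We write $\sm$ for the softmax map and $\|\cdot\|$ for the Euclidean and operator norms.
A \emph{constant}, including those hidden in $O$, $\Theta$ and $\lesssim$, may depend only on quantities that the setting treats as fixed: $T$, $c_\nu$, the bound on $\|\nu\|m$, and the constants in (A8).
It never depends on the large number $C$ of Section~\ref{sec:assumption}, which is chosen last.

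\subsection{Data Model}
Fix orthogonal vectors $\mu_{+1},\mu_{-1}\in\R^d$ of common norm $m$, a scale $\rho>0$, and a set $\mathcal W$ with $2\in\mathcal W\subseteq\{2,\dots,T\}$.
Under the clean distribution $P^*$, the label $Y^*$ is uniform on $\{\pm1\}$, and the input $X=(x_1,\dots,x_T)^\top$ has tokens $x_t=\bar x_t+\epsilon_t$.
The $\epsilon_t\sim N(0,\sigma^2I_d)$ are independent, and
\[
\bar x_1=\mu_{Y^*},\qquad \bar x_2=\rho\mu_{-Y^*},\qquad
\bar x_t=\rho\mu_{Y^*}\ \ (t\in\mathcal W\setminus\{2\}),\qquad \bar x_t=0\ \text{ otherwise}.
\]
The training set consists of $n$ independent draws $(X^{(i)},Y^{*(i)})$.
The observed label $Y^{(i)}$ is $Y^{*(i)}$, flipped independently with probability $\eta$.
Example $i$ is \emph{noisy} if its label is flipped and \emph{clean} otherwise.
Put $\snr=m/(\sigma\sqrt d)$.

\subsection{Attention Model}
The model is $f(X)=\nu^\top X^\top\sm(XW^\top p)$, with $W\in\R^{d\times d}$ and $p\in\R^d$ trainable.
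The head $\nu\neq0$ is fixed, and for some constant $c_\nu\in(0,1]$ it satisfies
$y\ip{\nu}{\mu_y}\ge c_\nu\|\nu\|m$ for $y=\pm1$.

\subsection{Gradient-descent Training}
The entries of $W(0)$ and $p(0)$ are independent centered Gaussians with variances $\sigma_w^2$ and $\sigma_p^2$.
Both parameters follow gradient descent with step size $\alpha$ on
\[
\widehat{\mathcal L}=\frac1n\sum_{i=1}^n\ell\bigl(Y^{(i)}f(X^{(i)})\bigr),\qquad \ell(u)=\log(1+e^{-u}).
\]
We write $f_\tau$ for the model after $\tau$ steps, and $\err(\tau)=\Pr_{P^*}[\sign f_\tau(X)\ne Y^*]$ for its test error.

\subsection{Assumption on Parameters}
\label{sec:assumption}
Let $\delta\in(0,1)$, $L=\log(Tn/\delta)$ and $R=\max\{m,\sigma\sqrt d\}$.
For a sufficiently large $C$, the assumptions of \citet{ss25} are
\[
\begin{array}{llll}
\text{(A1)}& d\ge C\max\{\sigma,\sigma^{-1}\}\,n\,m^{4/3}L^3,\qquad &\text{(A5)}& n\ge C\log(d/\delta),\\[2pt]
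\text{(A2)}& m\ge C\sigma d^{3/8}L, &\text{(A6)}& \eta\le1/C,\\[2pt]
\text{(A3)}& C\sigma L/m\le\rho\le1/C, &\text{(A7)}& T=\Theta(1),\\[2pt]
\text{(A4)}& \alpha\le1/(CR\sqrt d), &\text{(A8)}& \sigma_w^2,\sigma_p^2=\Theta\bigl(1/(R\sqrt d\,L^2)\bigr).
\end{array}
\]
They read (A1) as an over-parameterization condition.
From (A1) and (A2) they deduce $d=\omega(n^2L^2)$ in the proof of their Lemma~D.7, a step that treats $\sigma$ as non-vanishing.
We adopt the same reading, and use (A1) only in the weaker form
\begin{equation}\label{eq:dim}
\sqrt d\ge CL^2.
\end{equation}
To be explicit, (A1) and (A2) give $\sqrt d\ge C^{7/3}\sigma^{1/3}nL^{13/3}$, which implies \eqref{eq:dim} whenever $\sigma\ge n^{-3}$.
If $\snr\le1$, as in the whole benign overfitting case, (A2) alone gives $d^{1/8}\ge CL$, so \eqref{eq:dim} holds for every $\sigma$.
We use (A5) only to ensure $n\ge3$, hence $L\ge1$, and we do not use (A6).

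\section{Main Results}
Define
\[
\kappa=n\,\snr^2,\qquad \chi=(\sigma_w^2+\sigma_p^2)d,\qquad \beta=\alpha n^{-1}\sigma^2d\,\chi\|\nu\|m .
\]
The two cases of \citet{ss25} are $\kappa=\omega(1)$ and $\kappa=o(1)$.

\begin{theorem}\label{thm:main}
Let $\|\nu\|=O(1/m)$, and let the parameters be as in Section~\ref{sec:assumption}.
There is a constant $A\ge1$ such that the following holds with probability at least $1-\delta$.
\begin{enumerate}[leftmargin=*]
\item (Not Overfitting) Let $\kappa\ge1$.
At every step $\tau\le2/(\beta\kappa)$, we have $\err(\tau)<\delta$, and $\sign f_\tau(X^{(i)})=Y^{(i)}$ holds for every clean example and for no noisy example.
This includes a step
\[
\tau=\Theta\left(\frac1{\alpha\|\nu\|m^3d\max\{\sigma_w^2,\sigma_p^2\}}\right).
\]
\item (Benign Overfitting) Let $\kappa\le1/C$ and $\tau_{\max}=e^{2/\kappa}\rho^{-3}/\beta$.
Then $\err(\tau)<\delta$ at every step $\tau\le\tau_{\max}$, and $\sign f_\tau(X^{(i)})=Y^{(i)}$ for all $i\in[n]$ at every step with
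\[
A\rho^{-2-A\kappa}/\beta\le\tau\le\tau_{\max}.
\]
Such steps always exist. If
\begin{equation}\label{eq:proviso}
\exp(n^{-1}\snr^{-2})\ge\rho^{-2},
\end{equation}
they include a step
\begin{equation}\label{eq:time}
\tau=\Theta\left(\frac{\exp(n^{-1}\snr^{-2})}{\alpha n^{-1}\sigma^2\|\nu\|m\,d^2\max\{\sigma_w^2,\sigma_p^2\}}\right).
\end{equation}
\end{enumerate}
\end{theorem}

This gives the conclusions of Theorem~4.1 of \citet{ss25} at the same time steps.
Condition \eqref{eq:proviso} is not printed in their statement, but their proof uses it.
Their Remark~4.8 declares $\log\rho^{-1}$ negligible next to $1/\kappa$, and their Appendix~C.3.2 invokes this as $\rho e^{1/\kappa}=\omega(\rho^{-1})$, which is stronger than \eqref{eq:proviso}.
The next result shows that the condition cannot be dropped.
Nor can it be relaxed to $e^{1/\kappa}=\omega(\rho^{-1})$, as the wording of that remark might suggest.

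\begin{proposition}\label{prop:lower}
Fix $\delta\le1/4$.
There is a sequence of parameters with $\sigma=1$, $\|\nu\|=1/m$, $\kappa\to0$ and $e^{1/\kappa}=\rho^{-2}L^{-10}=\rho^{-2+o(1)}$ that satisfies (A1)--(A8) and has the following property.
With probability at least $1/3$, some training example is misclassified at every step $\tau\le cL\,e^{1/\kappa}/\beta$, where $c>0$ is a constant.
Since $L\to\infty$, this includes all steps of the order \eqref{eq:time}.
\end{proposition}

\begin{remark}[Label Noise and Grokking]
The proof of Theorem~\ref{thm:main} works for any observed labels, even adversarial ones.
It also shows that the test error is below $\delta$ from step $0$ onward, so there is no delayed generalization in terms of this error.
The slow growth of the attention paid to the class signals, in Lemma~4.9 of \citet{ss25}, is a separate statement that we neither use nor reprove.
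\end{remark}

\subsection{Key Techniques}
Let $z^{(i)}=X^{(i)}W^\top p$ be the logits of example $i$.
Let $a^{(i)}$ be the sum of that example's own past gradient steps, in the units of its logits.
For a test example, $a^{(i)}=0$.
Let $V$ be $\kappa$ times the average length of the paths traced by $a^{(1)},\dots,a^{(n)}$, and let $E$ bound all the errors $\|z^{(i)}-a^{(i)}\|_\infty$.
Lemmas~\ref{lem:decouple} and~\ref{lem:ascent} give, respectively,
\[
E\lesssim1+V\qquad\text{and}\qquad V\lesssim\kappa\bigl(E+\log(1+\beta\tau)\bigr).
\]
The first bound comes from the near orthogonality of the noise vectors.
The second concerns a single softmax in $\R^T$.
For small $\kappa$ they combine to give $E\lesssim1+\kappa\log(1+\beta\tau)$, which is a constant at the time \eqref{eq:time}.
A test example then has bounded logits and is classified correctly.
A training example performs softmax ascent with bounded errors, and Lemma~\ref{lem:ascent} shows that it is fitted after $O(\rho^{-2}/\beta)$ steps.
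Appendices~\ref{app:prelim} and~\ref{app:proof} contain the complete proof.

\section{Conclusion}
Benign overfitting in this model follows from two facts: each example has a path of logarithmic length, and the examples interact with total strength $\kappa$.
The direction of the interaction plays no role.
It would matter for much longer training, or if the weak tokens had scores comparable to that of the relevant token.
Our argument does not address those regimes.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Notation}
We add an independent test example $(X^{(0)},Y^{*(0)})\sim P^*$ and give it the index $0$.
A superscript $+$ denotes the value at the next step.
Let $q=W^\top p$, $z^{(i)}=X^{(i)}q$ and $s^{(i)}=\sm(z^{(i)})$.
For $i\in[n]$ define
\[
r^{(i)}_t=\frac{Y^{(i)}\nu^\top x^{(i)}_t}{\|\nu\|m},\qquad
g^{(i)}_t=s^{(i)}_t\bigl(r^{(i)}_t-\ip{s^{(i)}}{r^{(i)}}\bigr),\qquad
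h_i=-\beta\,\ell'\bigl(Y^{(i)}f(X^{(i)})\bigr).
\]
Example $i$ is fitted exactly when $\ip{s^{(i)}}{r^{(i)}}>0$.
Since $\nabla_qf(X)=\sum_ts_t(\nu^\top x_t-f(X))x_t$, one gradient step is
\begin{equation}\label{eq:gd}
W^+=W+pv^\top,\qquad p^+=p+Wv,\qquad
v=-\alpha\nabla_q\widehat{\mathcal L}=\frac1{\chi\sigma^2d}\sum_{i=1}^n\sum_{t=1}^Th_i\,g^{(i)}_tx^{(i)}_t .
\end{equation}
Put $a^{(0)}=0$, and define
\[
a^{(i)}(\tau)=\sum_{k<\tau}h_i(k)g^{(i)}(k)\quad(i\in[n]),\qquad
V(\tau)=\frac\kappa n\sum_{i=1}^n\sum_{k<\tau}h_i(k)\|g^{(i)}(k)\|_1 .
\]
Finally, let
\[
K=W(0)^\top W(0)+\|p(0)\|^2I,\qquad
\xi=\frac{R^4L^2}{m^4\sqrt d}=\frac{L^2}{\sqrt d}\max\{1,\snr^{-4}\}.
\]

\begin{lemma}[Parameters]\label{lem:param}
We have (i) $\xi\le1/C$ and $R^3/(\chi m^4)\lesssim\xi$; (ii) $\beta n\le1/2$ and $\beta\kappa\le1/2$; and (iii) $\xi\kappa\log(1/\rho)\le1/C$ if $\kappa\le1$.
\end{lemma}
\begin{proof}
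Put $b=d^{1/4}$.
Then (A2) reads $\snr^2\ge C^2L^2/b$, and (A8) gives $\chi=\Theta(\sqrt d/(RL^2))$.
These two facts and \eqref{eq:dim} give (i).
Since $\|\nu\|m\lesssim1$, both $\beta n$ and $\beta\kappa$ are $O(\alpha\chi R^2)$, which is $O(1/C)$ by (A4).
This gives (ii).

If $\kappa\le1$, then $\snr^2\le1/n$.
Hence (A2) gives $b\ge nL\ge e$ and $\xi\kappa=nL^2/(\snr^2b^2)\le n/(C^2b)$, while (A3) gives $1/\rho\le m/\sigma\le b^2$.
As $(\log b)/b$ decreases for $b\ge e$,
\[
\xi\kappa\log(1/\rho)\le\frac{2n\log b}{C^2b}\le\frac{2\log(nL)}{C^2L}\le\frac4{C^2}.\qedhere
\]
\end{proof}

\subsection{High-probability Events}
For $u>0$, each of the following standard bounds fails with probability at most $2e^{-u}$:
\begin{itemize}[itemsep=0pt,topsep=3pt]
\item $|G|\le\sqrt{2u}$ for $G\sim N(0,1)$;
\item $\bigl|\|G\|^2-d\bigr|\le2\sqrt{du}+2u$ for $G\sim N(0,I_d)$ \citep[Lemma~1]{lm00};
\item $\|G\|\le2\sqrt d+\sqrt{2u}$ for a $d\times d$ matrix of independent $N(0,1)$ entries \citep[Theorem~II.13]{ds01}.
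\end{itemize}

\begin{lemma}[Good run]\label{lem:good}
With probability at least $1-\delta^2$, all tokens $x=\bar x+\epsilon$ and $x'=\bar x'+\epsilon'$ of the examples $0,\dots,n$ satisfy
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item $\|x\|\lesssim R$, \ $\|W(0)\|+\|p(0)\|\lesssim\sqrt\chi$, \ and $|x^\top q(0)|\lesssim1$;
\item $x^\top Kx'/\chi=\sigma^2d\,\mathbf 1_{x=x'}+\ip{\bar x}{\bar x'}+O(\xi m^2)$;
\item $|\nu^\top\epsilon|\lesssim\sigma\|\nu\|\sqrt L$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $u=9L$, and note that $u\le d$ by \eqref{eq:dim}.
Apply the first bound to $\ip\epsilon{\mu_{\pm1}}$ and $\ip\epsilon\nu$, and to $p(0)^\top W(0)x$ given $x$ and $p(0)$.
Apply the second to $p(0)$ and $\epsilon\pm\epsilon'$, and to $W(0)(x\pm x')$ given the data.
Apply the third to $W(0)$.
There are at most $2Tn$ tokens, hence at most $40(Tn)^2$ events, and the total failure probability is at most $80(Tn)^2(\delta/Tn)^9\le\delta^2$.

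Items (i) and (iii) follow at once, using $\sigma_w\sigma_p\sqrt d\,R\sqrt L\lesssim1$ from (A8).
By polarization,
\begin{align*}
x^\top Kx'/\chi&=\ip x{x'}+O\bigl(R^2\sqrt{L/d}\bigr),\\
\ip x{x'}&=\sigma^2d\,\mathbf 1_{x=x'}+\ip{\bar x}{\bar x'}+O\bigl(\sigma m\sqrt L+\sigma^2\sqrt{dL}\bigr).
\end{align*}
Each error term is $O(R^2\sqrt{L/d})$, and $R^2\sqrt{L/d}\le\xi m^2$.
\end{proof}

We call this event a \emph{good run}.
By Markov's inequality, with probability at least $1-\delta$ over the training set and the initialization, the conditional probability of a good run exceeds $1-\delta$, and in particular is positive.
It therefore suffices to prove, on a good run, the assertions of Theorem~\ref{thm:main} about the training set, together with $\sign f_\tau(X^{(0)})=Y^{*(0)}$ in place of $\err(\tau)<\delta$.
From now on we assume a good run, and the argument is deterministic.

\begin{lemma}[Token scores]\label{lem:score}
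For each example $0,\dots,n$, the scores $\gamma_t=Y^*\nu^\top x_t/(\|\nu\|m)$ satisfy
\[
\tfrac34c_\nu\le\gamma_1\le\tfrac54,\qquad
\gamma_2\le-\tfrac34c_\nu\rho,\qquad
\gamma_t\ge-\tfrac14c_\nu\rho\ \ (t\ge3),\qquad
|\gamma_t|\le2\rho\ \ (t\ge2).
\]
Moreover:
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=3pt]
\item for $i\in[n]$, we have $|r^{(i)}_t-r^{(i)}_u|\le2$, \ $\|g^{(i)}\|_1\le2$, \ and $\beta\lesssim h_i\le\beta\le1/2$;
\item if $\|z^{(i)}\|_\infty\le E$ and $e^{2E}\rho<c_\nu/(4T)$, then $\sign f(X^{(i)})=Y^{*(i)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:good}(iii) and (A3), the noise changes $\gamma_t$ by $O(\rho/C)$, which is at most $c_\nu\rho/4$.
This gives the display.
Item (i) follows from $r^{(i)}=\pm\gamma$, from $|f(X^{(i)})|\lesssim\|\nu\|m\lesssim1$, and from Lemma~\ref{lem:param}(ii).
In (ii) we have $s_1\ge e^{-2E}/T$, so $\ip s\gamma\ge c_\nu e^{-2E}/(2T)-2\rho>0$.
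\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Preliminary Lemmas}
The first lemma separates the examples from one another.

\begin{lemma}[Decoupling]\label{lem:decouple}
Let $V=V(\tau)$ satisfy $\xi V\le1$.
Then, for $0\le i\le n$ and $t\in[T]$,
\begin{equation}\label{eq:decouple}
\bigl|z^{(i)}_t(\tau)-z^{(i)}_t(0)-a^{(i)}_t(\tau)\bigr|\lesssim\bigl(\|\bar x^{(i)}_t\|/m+\xi+\xi V\bigr)V .
\end{equation}
In particular, $\|z^{(i)}(\tau)-a^{(i)}(\tau)\|_\infty\le c_1(1+V)$ for a constant $c_1\ge1$.
\end{lemma}
\begin{proof}
Let $P=\sum_{k<\tau}\|v(k)\|$.
Since $\kappa/n=m^2/(\sigma^2d)$ and $R\ge m$, \eqref{eq:gd} and Lemma~\ref{lem:param}(i) give
\[
P\lesssim RV/(\chi m^2)\lesssim\xi V\le1 .
\]
One step multiplies $\|W\|+\|p\|$ by at most $1+\|v\|$.
Up to time $\tau$, therefore, $\|W\|+\|p\|\lesssim\sqrt\chi$, and hence $\|W-W(0)\|+\|p-p(0)\|\lesssim\sqrt\chi\,P$.
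By \eqref{eq:gd},
\[
q^+-q=(W^+)^\top(p^+-p)+(W^+-W)^\top p=\bigl((W^+)^\top W+\|p\|^2I\bigr)v,
\]
and the matrix on the right is within $O(\chi P)$ of $K$.
Sum over the steps and take the inner product with $x=x^{(i)}_t$:
\[
z^{(i)}_t(\tau)-z^{(i)}_t(0)=\sum_{j=1}^n\sum_{u=1}^T\frac{x^\top Kx^{(j)}_u}{\chi\sigma^2d}\,a^{(j)}_u(\tau)+O(R\chi P^2).
\]
The last term is $O(R^3V^2/(\chi m^4))=O(\xi V^2)$.
We have $\frac\kappa n\sum_j\|a^{(j)}(\tau)\|_1\le V$, so by Lemma~\ref{lem:good}(ii) the double sum equals $a^{(i)}_t(\tau)+O\bigl((\|\bar x\|/m+\xi)V\bigr)$.
This proves \eqref{eq:decouple}.
The last claim follows from $|z^{(i)}_t(0)|\lesssim1$.
\end{proof}

The second lemma concerns one softmax.
It assumes nothing about the errors $z-a$ except their size.

\begin{lemma}[Softmax ascent with errors]\label{lem:ascent}
Let $r\in\R^T$ and $\star\in[T]$, and suppose that the gaps $\Delta_t=r_\star-r_t$ satisfy $0<\Delta\le\Delta_t\le2$ for $t\ne\star$.
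Given any sequences $z(k)\in\R^T$ and $h(k)\in(0,1/2]$, define
\[
s=\sm(z),\qquad g_t=s_t(r_t-\ip sr),\qquad a(0)=0,\qquad a^+=a+hg .
\]
Let $E\ge1$, suppose that $\|z(k)-a(k)\|_\infty\le E$ for all $k<\tau$, and put $H=\sum_{k<\tau}h(k)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=3pt]
\item We have $\sum_{k<\tau}h(k)\|g(k)\|_1\le c_2\bigl(E+\log(1+H)\bigr)$, where $c_2$ depends only on $T$.
\item If also $\|z(\tau)-a(\tau)\|_\infty\le E$ and $H\ge e^{12TE}\Delta^{-1}\prod_{t\ne\star}(\Delta_t/\Delta)$, then $\ip{s(\tau)}r\ge r_\star-\Delta/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $D=r_\star-\ip sr=\sum_ts_t\Delta_t\in[0,2]$, so that $g_t=s_t(D-\Delta_t)$.
Put
\[
y_t=e^{-a_t},\qquad Z=\sum_te^{a_t},\qquad U=U(\tau)=\sum_{k<\tau}\frac{h(k)}{Z(k)} .
\]
Since $\sum_tg_t=0$, we have $\prod_ty_t=1$.
Hence $Z\ge1$ and $U\le H$.
At the steps $k<\tau$, the hypothesis gives
\begin{equation}\label{eq:sy}
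e^{-2E}/Z\le s_ty_t\le e^{2E}/Z .
\end{equation}
Using $e^x\le1+2x$ on $[0,1]$, we get $y_t^+\le y_te^{hs_t\Delta_t}\le y_t+2e^{2E}\Delta_th/Z$.
Thus $y_t\le1+2e^{2E}\Delta_tU$ up to time $\tau$.
Since $e^{a_t}=\prod_{u\ne t}y_u$,
\begin{equation}\label{eq:Z}
Z(k)\le T\prod_{t\ne\star}\bigl(1+2e^{2E}\Delta_tU\bigr)\qquad(k\le\tau).
\end{equation}

(a) Let $\pi_t\in[T]$ be the position of $r_t$ in increasing order, with ties broken arbitrarily.
We have $g_t=\sum_us_ts_u(r_t-r_u)$.
Symmetrizing, as in Chebyshev's sum inequality,
\[
\ip\pi g=\sum_{t<u}s_ts_u(r_t-r_u)(\pi_t-\pi_u)\ge\sum_{t<u}s_ts_u|r_t-r_u|\ge\tfrac12\|g\|_1 .
\]
Therefore $\sum_{k<\tau}h\|g\|_1\le2\ip\pi{a(\tau)}\le2T^2\log Z(\tau)$.
Now apply \eqref{eq:Z} and $U\le H$.

(b) We first find a step $k_0<\tau$ with $D(k_0)\le e^{-4E}\Delta/4$.
By \eqref{eq:sy} and $e^{-x}\le1-x/2$ on $[0,1]$,
\[
y_\star^+=y_\star e^{-hs_\star D}\le y_\star-e^{-2E}Dh/(2Z).
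\]
As $y_\star$ starts at $1$ and stays positive, $\sum_{k<\tau}Dh/Z\le2e^{2E}$.
If there were no such $k_0$, this would give $U\le8e^{6E}/\Delta$, and then, by \eqref{eq:Z},
\[
H\le U\max_{k<\tau}Z(k)\le\frac{8Te^{6E}}\Delta\prod_{t\ne\star}\frac{17e^{8E}\Delta_t}\Delta<\frac{e^{12TE}}\Delta\prod_{t\ne\star}\frac{\Delta_t}\Delta ,
\]
contrary to the hypothesis.
So $k_0$ exists, and $s_\star(k_0)\ge1-D(k_0)/\Delta\ge1/2$.

We now show by induction that $D(k)\le\Delta/2$ for $k_0\le k\le\tau$.
If this holds at the steps $k_0,\dots,k-1$, then $g_t\le0\le g_\star$ at those steps for each $t\ne\star$.
Hence $a_t-a_\star$ has not increased since $k_0$, and
\[
s_t(k)\le\frac{s_t(k)}{s_\star(k)}\le e^{4E}\frac{s_t(k_0)}{s_\star(k_0)}\le2e^{4E}s_t(k_0).
\]
Multiplying by $\Delta_t$ and summing gives $D(k)\le2e^{4E}D(k_0)\le\Delta/2$.
\end{proof}

\subsection{Analysis of Not Overfitting Case}
Let $\kappa\ge1$ and $\tau\le2/(\beta\kappa)$.
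By Lemma~\ref{lem:score}(i), $V(\tau)\le2\beta\kappa\tau\le4$ and $\|a^{(i)}(\tau)\|_1\le2\beta\tau\le4$.
Since $\xi\le1/C$, Lemma~\ref{lem:decouple} gives $\|z^{(i)}(\tau)\|_\infty\le4+5c_1$ for $0\le i\le n$.
Since $\rho\le1/C$, Lemma~\ref{lem:score}(ii) shows that every example receives its true label.
So the clean examples are fitted, the noisy ones are not, and the test example is classified correctly.
As $\beta\kappa\le1$, the step $\lceil1/(\beta\kappa)\rceil$ lies in this range.
It has the stated order because $\beta\kappa=\alpha\chi\|\nu\|m^3$. \qed

\subsection{Analysis of Benign Overfitting Case}\label{app:benign}
Let $\kappa\le1/C$.
By Lemma~\ref{lem:score}, each training example satisfies the conditions on $r$ and $h$ in Lemma~\ref{lem:ascent}.
For a clean example take $\star=1$ and $\Delta=c_\nu/2$.
For a noisy example take $\star=2$ and $\Delta=c_\nu\rho/2$; here $\Delta_1\le2$, and $\Delta_t\le4\rho$ for $t\ge3$.
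In both cases
\begin{equation}\label{eq:gaps}
r_\star\ge\Delta,\qquad \Delta^{-1}\prod_{t\ne\star}(\Delta_t/\Delta)\lesssim\rho^{-2}.
\end{equation}

\paragraph{Induction.}
Put $B=1+\kappa\log(1/\rho)$, $c_3=c_1(1+4c_2)$ and $E=c_3B$.
Then $\kappa\log(1+\beta\tau_{\max})\le3B$, and $\xi B\le2/C$ by Lemma~\ref{lem:param}.
We claim that
\begin{equation}\label{eq:induction}
\|z^{(i)}(\tau)-a^{(i)}(\tau)\|_\infty\le E\qquad(0\le i\le n,\ \ 0\le\tau\le\tau_{\max}).
\end{equation}
Suppose that this holds at all steps before $\tau$.
By Lemma~\ref{lem:ascent}(a) and $\kappa c_3\le1$,
\[
V(\tau)\le c_2\kappa\bigl(E+\log(1+\beta\tau)\bigr)\le4c_2B .
\]
Thus $\xi V(\tau)\le1$, and Lemma~\ref{lem:decouple} bounds the left side of \eqref{eq:induction} by $c_1(1+4c_2B)\le E$.
This proves the claim.

\paragraph{Training data.}
We have $e^E=e^{c_3}\rho^{-c_3\kappa}$ and $\sum_{k<\tau}h_i(k)\gtrsim\beta\tau$.
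By \eqref{eq:gaps}, there is a constant $A\ge1$ such that Lemma~\ref{lem:ascent}(b) applies to every training example whenever $A\rho^{-2-A\kappa}/\beta\le\tau\le\tau_{\max}$.
It gives $\ip{s(\tau)}r\ge r_\star-\Delta/2>0$, so every training example is fitted.

\paragraph{Generalization.}
Since $a^{(0)}=0$, \eqref{eq:induction} gives $\|z^{(0)}(\tau)\|_\infty\le E$ for all $\tau\le\tau_{\max}$.
Since $\kappa,\rho\le1/C$, we have $e^{2E}\rho\le e^{2c_3}\sqrt\rho<c_\nu/(4T)$.
By Lemma~\ref{lem:score}(ii), the test example is classified correctly.

\paragraph{Time step.}
Let $\tau=\lceil A\max\{e^{1/\kappa},\rho^{-2-A\kappa}\}/\beta\rceil$.
Since $\kappa\le1/C$, we have $\beta\tau\le(A+1)e^{1/\kappa}\rho^{-3}\le\beta\tau_{\max}$, so $\tau$ lies in the required range.
Under \eqref{eq:proviso}, $\rho^{-2-A\kappa}\le e^{A/2}e^{1/\kappa}$.
Hence $\tau=\Theta(e^{1/\kappa}/\beta)$, which is \eqref{eq:time}.
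This completes the proof of Theorem~\ref{thm:main}. \qed

\section{Further Discussion}
This section explains why \eqref{eq:proviso} is needed, and is not used in the proof of Theorem~\ref{thm:main}.
While a noisy example withdraws attention from its relevant token, that attention goes mostly to whichever other token is already ahead.
A small lead of the wrong token at initialization is thereby amplified, and takes a long time to undo.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $d\to\infty$, and take
\[
\sigma=1,\quad T=3,\quad \mathcal W=\{2,3\},\quad \eta=1/C,\quad n=\lceil d^{1/8}\rceil,\quad \rho=d^{-1/8},\quad \nu=\frac{\mu_{+1}-\mu_{-1}}{\sqrt2\,m^2}.
\]
Choose $m$ so that $e^{1/\kappa}=\rho^{-2}L^{-10}$, which gives $m^2=\kappa d/n=d^{7/8-o(1)}$.
Choose $\alpha,\sigma_w,\sigma_p$ according to (A4) and (A8).
All the assumptions then hold for large $d$.
Also $B\le2$, $\beta\le1/n\le\rho$, and $\xi=d^{-1/4+o(1)}\le\rho$.
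On a good run, Appendix~\ref{app:benign} gives $E,V=O(1)$ for all $\tau\le\rho^{-2}/\beta$, and we consider only such steps.

\emph{Initial lead.}
With probability $1-o(1)$ there is a noisy example.
Fix the first one, drop its index, and put $\varepsilon=L^{-3}$.
Given the data and $p(0)$, the difference $z_3(0)-z_2(0)$ is a centered Gaussian.
Its standard deviation $\sigma_w\|p(0)\|\|x_3-x_2\|$ is $\Theta(L^{-2})$ with probability $1-o(1)$.
So with probability at least $1/2-\delta^2-o(1)\ge1/3$, the run is good and $z_3(0)-z_2(0)\ge3\varepsilon$.
We work on this event and use the notation from the proof of Lemma~\ref{lem:ascent}, with $\star=2$.
By Lemma~\ref{lem:good}(iii),
\[
r=(-1,\rho,-\rho)/\sqrt2+O(\rho^2).
\]
By \eqref{eq:decouple}, $z_t-a_t=z_t(0)+O(\rho)$ for $t=2,3$.
Since $\rho=o(\varepsilon)$, this gives
\begin{equation}\label{eq:lead}
s_3y_3\ge e^{2\varepsilon}s_2y_2 .
\end{equation}

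\emph{The lead persists while $U$ is small.}
We have $1-x\le e^{-x}\le1-(1-\rho)x$ on $[0,2\rho]$, and $\Delta_3=O(\rho)$.
With \eqref{eq:sy}, this gives
\[
y_2^+\ge y_2-hDs_2y_2,\qquad y_3^+\le y_3-(1-\rho)hDs_3y_3+O(\rho)h/Z .
\]
Let $\Phi=y_2-e^{-\varepsilon}y_3$.
Then $\Phi(0)\ge\varepsilon/2$, and $\Phi^+\ge\Phi-O(\rho)h/Z$ by \eqref{eq:lead}.
So there is a constant $c_4>0$ such that $\Phi\ge\varepsilon/4$ whenever $U\le c_4\varepsilon/\rho$.
At such a step $y_2\ge\varepsilon/4$, and \eqref{eq:lead} gives $s_3\ge e^\varepsilon s_2$.
Hence $\ip sr\le s_2(r_2+e^\varepsilon r_3)<0$, and the example is misclassified.

\emph{$U$ grows slowly.}
Since $r_1$ is the smallest score and $r_2$ the largest, $a_1\le0\le a_2$.
Thus $s_1\le e^{2E}s_2$, so $1-s_1\gtrsim1$ and $\ip sr-r_1\gtrsim1$.
By \eqref{eq:sy}, $y_1^+-y_1\gtrsim h/Z$, and so $y_1\gtrsim1+U$.
As long as $U\le c_4\varepsilon/\rho$, it follows that $Z\ge e^{a_3}=y_1y_2\gtrsim\varepsilon(1+U)$, and
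\[
(U^+)^2-U^2\le2(1+U)h/Z\lesssim\beta/\varepsilon .
\]
By induction, for a small constant $c>0$, the bounds $U(\tau)^2\lesssim\beta\tau/\varepsilon$ and $U(\tau)\le c_4\varepsilon/\rho$ hold whenever $\beta\tau\le c\,\varepsilon^3\rho^{-2}=cLe^{1/\kappa}$.
\end{proof}

\begin{remark}
For the case where \eqref{eq:proviso} fails, Remark~4.8 of \citet{ss25} proposes, without proof, a training time of order $\rho^{-2}/\beta$.
Theorem~\ref{thm:main} gives $\rho^{-2-A\kappa}/\beta$.
This has the proposed order when $\kappa\log(1/\rho)=O(1)$, and it is $\rho^{-2-o(1)}/\beta$ whenever $\kappa=o(1)$.
We make no claim that the term $A\kappa$ can be removed.
\end{remark}

\end{document}
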